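# An exactly optimal proximal augmented Lagrangian method for every prescribed splitting and its application in compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal augmented Lagrangian methods (PALM) and their splitting versions solve linearly constrained convex programs through a sequence of regularized subproblems. We determine the best dimension-free bound on the restricted Lagrangian gap that a deterministic method can obtain from a prescribed sequence of such subproblems. The number of blocks, their order, the penalties and the possibly indefinite proximal matrices are arbitrary, provided that the quadratic part of each subproblem is positive definite. Smooth blocks may also be accessed through gradients, and linear algebra with the known matrices is not counted. The best bound equals the value of an explicit semidefinite program, and a linear method storing two vectors per block attains it.

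For one nonsmooth block, it follows that a constant penalty and a constant proximal matrix permit the rate $\mathcal O(1/N^2)$ exactly when the known quadratic part of the objective is positive definite on the null space of the constraints. This answers a question of Sun and Liu. We also find the optimal leading constants for a strongly convex class containing their compressive sensing model and for the multi-block exchange problem.

**MSC:** 90C25; 90C22; 90C60

**Keywords:** proximal augmented Lagrangian method; splitting method; indefinite proximal regularization; minimax optimality; compressive sensing

## 1 Introduction

Let $x=(x_1,\dots,x_p)\in\mathbb R^n$ be divided into blocks $x_i\in\mathbb R^{n_i}$. We study the convex program

$$\min\Big\{F(x)=\sum_{i=1}^p f_i(x_i)+\frac12\|Mx\|^2\ \Big|\ Ax=b\Big\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $M\in\mathbb R^{l\times n}$ and $b\in\operatorname{range}A$ are known. Each $f_i$ is closed, proper and convex and comes with a number $\gamma_i\ge0$. If $\gamma_i>0$, then $f_i$ has a $1/\gamma_i$-Lipschitz gradient. If $\gamma_i=0$, no smoothness is assumed. Known strong convexity is placed in $M$. Typical instances are the following.

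- Compressive sensing: $p=1$, $f_1=\|\cdot\|_1$ and $M=\sqrt\mu I$.
- The exchange problem: minimize $\sum_if_i(x_i)$ subject to $\sum_ix_i=0$.
- Composite objectives such as $f_1(x)+f_2(Kx)+f_3(x)$, after each term is given its own block.

For $p=1$, a step of the proximal augmented Lagrangian method (PALM) [2] computes

$$\arg\min_x\Big\{F(x)+\langle\lambda,Ax-b\rangle+\frac{\beta_k}2\|Ax-b\|^2+\frac12\|x-z\|_{G_k}^2\Big\}.\tag{2}$$

The matrix $G_k$ serves to make this subproblem easy. For example, $G_k=\tau_kI-\beta_kA^\top A$ reduces it to a proximal step for $F$, and $G_k$ may be indefinite [3]. For $p>1$ one minimizes over single blocks, either in turn, as in the alternating direction method of multipliers (ADMM), or in parallel.

Many accelerated versions have been proposed [1, 4–8]. For general convex objectives, their rates beyond $\mathcal O(1/N)$ come with penalties that grow without bound. Sun and Liu [1] noted this drawback of their own method, and they asked for a method that combines a proximal term, the faster rate and a constant penalty. Behind their question lies a general one: *once the subproblems that we are willing to solve are fixed, what is the best method that can be built from them?*

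Lower bounds of the right order are known in several models [9, 10], but exact answers have been found one problem class at a time. Performance estimation [11] led to exactly optimal methods for one smooth function [12–15]. Güler's proximal method [16] is exactly optimal for one nonsmooth function [17, 18]. Jang, Das Gupta and Ryu [17] settled the sum of a smooth and a nonsmooth function, starting from a nonconvex design problem [19].

More recently, Chari et al. [20] found the optimal leading constant for the distance to the solution with two proximable functions, one of them strongly convex. Chen et al. [21] found the optimal KKT residual among linear-span accelerations of the linearized ADMM map. We know of no earlier exact theory for general constraints and proximal matrices or for an arbitrary number of blocks.

Our main result (Theorems 3.1 and 4.1) is such a theory. For every prescribed schedule of subproblems and gradient evaluations, the best dimension-free bound on the restricted Lagrangian gap, over all deterministic methods, is the value of a semidefinite program with $\mathcal O(pN)$ scalar variables. The design of an optimal splitting method is therefore a convex problem. Moreover, an optimal method needs no function values, no data-dependent coefficients and only two stored vectors per block.

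Solving or estimating the program gives three consequences. In each, the functions $f_i$ range over all closed proper convex functions. In the first two, $p=1$, $A\ne0$ and $\ker A\ne\{0\}$.

- With constant $\beta$ and $G$ such that $M^\top M+\beta A^\top A+G\succ0$, the rate $\mathcal O(1/N^2)$ is attainable if and only if $\ker A\cap\ker M=\{0\}$.
- For $M=\sqrt\mu I$ and linearized subproblems, the best gap is asymptotic to $\pi^2\|A\|^2\rho^2/(32\mu N^2)$, where $\rho$ is the radius for the multiplier. Any constant $\beta$ and constant $\tau\ge3\mu$ attain it.
- For the exchange problem with tuned proximal parameters, the cyclic order is asymptotically the best prescribed sequential order. Per subproblem, it beats the best fully parallel scheme by the asymptotic factor $\sqrt3\,p/\sqrt{p^2-1}$.

The upper bound uses an estimate sequence in the sense of Nesterov [22], with Güler's momentum applied either to a function or to its conjugate. The use of momentum to offset unequal primal and dual scales appears, up to constants, in [23]. The lower bound uses a resisting oracle and convex interpolation [24], and its main lemma adapts the classical extension argument for monotone sets [25]. Hard instances were built from dual solutions for a single function in [13, 18].

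Section 2 fixes the model. Section 3 gives the method and its rate, and Section 4 proves the matching lower bound. Section 5 treats the applications, and Section 6 concludes.

## 2 Preliminaries

We write $\|x\|_G^2=\langle x,Gx\rangle$ for a symmetric matrix $G$, and $g^*$ for the conjugate of $g$. A vector $S\in\mathbb R^p$ is identified with the matrix $\operatorname{diag}(S_iI_{n_i})$, and $\Gamma=\operatorname{diag}(\gamma_iI_{n_i})$.

We start from a solution of $Ax=b$ and move it to the origin. Thus $b=0$ from now on. The affine terms produced by this translation are absorbed in the $f_i$.

We use the following facts on Moreau envelopes [26]. The functions $f_i$ allowed in (1) are exactly those of the form

$$f_i(x)=\min_w\Big\{g_i(x-\sqrt{\gamma_i}\,w)+\frac12\|w\|^2\Big\}=\sup_z\Big\{\langle z,x\rangle-g_i^*(z)-\frac{\gamma_i}2\|z\|^2\Big\}\tag{3}$$

with $g_i$ closed, proper and convex. Moreover, $y\in\partial f_i(x)$ if and only if $y\in\partial g_i(x-\gamma_iy)$, and then $f_i(x)=g_i(x-\gamma_iy)+\frac{\gamma_i}2\|y\|^2$. If $\gamma_i=0$, then $g_i=f_i$.

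A *call* to block $i$ takes an input $c$ and returns either

$$\arg\min_x\Big\{f_i(x)+\frac12\|x\|_P^2-\langle c,x\rangle\Big\},\qquad P\succ0,$$

or, when $\gamma_i>0$, the gradient $\nabla f_i(c)$. It also returns the corresponding value of $f_i$. Subproblem (2) is a call with $P=M^\top M+\beta_kA^\top A+G_k$. If $\beta_kA^\top A+G_k\succ0$, every $c$ arises from some pair $(z,\lambda)$. The block subproblems of proximal ADMM and of its parallel versions are calls as well.

By the facts above, after an invertible linear change of the input, every call is equivalent to the following operation:

$$\text{given }c,\text{ return the unique }(x,y)\text{ with }y\in\partial g_i(x),\ Hx+y=c,\text{ and the value }g_i(x).\tag{4}$$

Here $H=(P^{-1}+\gamma_iI)^{-1}$ for a subproblem and $H=I/\gamma_i$ for a gradient.

**Definition 2.1** A *schedule* consists of sets $J_1,\dots,J_N\subseteq\{1,\dots,p\}$ and matrices $H_i^k\succ0$ for $i\in J_k$. A *method* is any deterministic rule that, at step $k$, uses the earlier answers to choose the inputs of the calls (4) with $H=H_i^k$, $i\in J_k$, and after step $N$ outputs a point $\hat x$.

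A method knows all the data except the $f_i$. No span condition or memory limit is imposed.

To express independence of the dimension, we let $x$ range over $\mathbb R^{n\times d}$ with the Frobenius inner product. All the matrices above act from the left, and $f_i$ is any function of the allowed kind on $\mathbb R^{n_i\times d}$. The case $d=1$ is Problem (1). For the exchange problem, we can take $n_i=1$, and $d$ is simply the dimension of each block. A bound is *dimension-free* if it holds for every $d$.

**Definition 2.2** For $R,\rho>0$, the *restricted Lagrangian gap* is

$$\operatorname{Gap}(\hat x)=\sup\big\{F(\hat x)-F(\xi)+\langle\zeta,A\hat x\rangle\ \big|\ \xi\in\operatorname{dom}F,\ A\xi=0,\ \|\xi\|\le R,\ \|\zeta\|\le\rho\big\}.\tag{5}$$

Suppose that $(x^*,\lambda^*)$ is a KKT point with $\|x^*\|\le R$ and $\|\lambda^*\|\le\rho/2$. Since $F(\hat x)-F(x^*)\ge-\frac\rho2\|A\hat x\|$, each of

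$$|F(\hat x)-F(x^*)|,\qquad\frac\rho2\|A\hat x\|,\qquad F(\hat x)-F(x^*)+\langle\lambda^*,A\hat x\rangle$$

is at most $\operatorname{Gap}(\hat x)$. Hence (5) controls both criteria discussed in [1].

## 3 The method and its convergence rate

For $u=(\xi,w,\zeta,v)\in U=\ker A\times\mathbb R^n\times\mathbb R^m\times\mathbb R^l$ and $z\in\mathbb R^n$, put

$$X(u)=\xi-\Gamma^{1/2}w,\qquad Y(u)=-A^\top\zeta-M^\top v,$$

$$B(u)=\tfrac12\big(\|M\xi\|^2+\|w\|^2+\|v\|^2+\|Y(u)\|_\Gamma^2\big),\qquad B_+(\xi,w,z)=\tfrac12\big(\|M\xi\|^2+\|w\|^2+\|z\|_\Gamma^2\big).$$

Given $a,a'\ge0$ and $S\in\mathbb R^p$, define the quadratic form

$$C_S(u)=a\|\xi\|^2+a'\|\zeta\|^2+B(u)+\langle X(u),(I-S)Y(u)\rangle.\tag{6}$$

For $S=0$ this form is nonnegative, since

$$C_0(u)=a\|\xi\|^2+a'\|\zeta\|^2+\tfrac12\|v-M\xi\|^2+\tfrac12\|w-\Gamma^{1/2}Y(u)\|^2.$$

Quadratic forms, and inequalities between them, extend to matrices by summation over the columns.

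**Assumption 3.1** The parameters are numbers $a,a'\ge0$, vectors $0=S^0\le S^1\le\dots\le S^N\le(1,\dots,1)$ whose increments $\delta^k=S^k-S^{k-1}$ vanish outside $J_k$, and numbers $r_i^k>0$ for $i\in J_k$. They satisfy

$$\delta_i^k\max\{r_i^k,1/r_i^k\}\le S_i^k\qquad(1\le k\le N,\ i\in J_k),\tag{7}$$

$$\sum_{i\in J_k}\frac{\delta_i^k}{4r_i^k}\big\|r_i^kH_i^kX_i(u)+Y_i(u)\big\|^2_{(H_i^k)^{-1}}\le C_{S^{k-1}}(u)\qquad(1\le k\le N,\ u\in U),\tag{8}$$

$$a\|\xi\|^2+B_+(\xi,w,z)+\langle\xi-\Gamma^{1/2}w,(I-S^N)z\rangle\ge0\qquad(\xi\in\ker A,\ w,z\in\mathbb R^n).\tag{9}$$

The quantity studied in this paper is

$$V_N=\inf\{aR^2+a'\rho^2\mid\text{Assumption 3.1 holds}\},\tag{10}$$

with $\inf\emptyset=+\infty$.

**Remark 3.1** Problem (10) is a semidefinite program. Introduce $e=\delta r$ and $e'=\delta/r$ for each call. Then (7) reads $e_i^k,e_i'^k\le S_i^k$, and (8) reads

$$\sum_{i\in J_k}\Big(\frac{e_i^k}4\|X_i(u)\|_{H_i^k}^2+\frac{e_i'^k}4\|Y_i(u)\|_{(H_i^k)^{-1}}^2+\frac{\delta_i^k}2\langle X_i(u),Y_i(u)\rangle\Big)\le C_{S^{k-1}}(u).\tag{11}$$

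Both (9) and (11) are linear matrix inequalities. We may let each triple $(\delta,e,e')$ range over the convex cone

$$\mathcal K=\{(\delta,e,e')\ge0\mid\delta^2\le ee'\},$$

because for $\delta>0$ the choice $r=\sqrt{e/e'}$ gives $\delta r\le e$ and $\delta/r\le e'$. The sublevel sets of this program are compact, so a finite infimum is attained.

**Algorithm 3.1**

*Step 1.* Choose parameters satisfying Assumption 3.1. Put $\bar x^0=\bar y^0=0$, $\check u^0=0$ and $k=1$.

*Step 2.* For each $i\in J_k$ with $\delta_i^k>0$, put $\eta=\min\{r_i^k,1\}$ and $\eta'=\min\{1/r_i^k,1\}$. Make the call (4) with

$$c=H_i^k\big((1-\eta)\bar x_i^{k-1}+\eta X_i(\check u^{k-1})\big)+(1-\eta')\bar y_i^{k-1}+\eta'Y_i(\check u^{k-1}).\tag{12}$$

From the answer $(x,y)$ compute

$$\begin{aligned}\tilde x_i&=\bar x_i^{k-1}+(x-\bar x_i^{k-1})/\eta,&S_i^k\bar x_i^k&=S_i^{k-1}\bar x_i^{k-1}+\delta_i^k\tilde x_i,\\ \tilde y_i&=\bar y_i^{k-1}+(y-\bar y_i^{k-1})/\eta',&S_i^k\bar y_i^k&=S_i^{k-1}\bar y_i^{k-1}+\delta_i^k\tilde y_i.\end{aligned}\tag{13}$$

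Leave the other blocks of $\bar x$ and $\bar y$ unchanged.

*Step 3.* Let $\check u^k$ be the least-norm minimizer of

$$C_{S^k}(u)+\langle S^k\bar x^k,Y(u)\rangle+\langle X(u),S^k\bar y^k\rangle.\tag{14}$$

If $k<N$, increase $k$ by one and return to Step 2. Otherwise output

$$\hat x=S^N\bar x^N+(I-S^N)X(\check u^N)+\Gamma Y(\check u^N).\tag{15}$$

**Remark 3.2** Lemma 3.2 shows that $\check u^k$ exists. It is a linear function of $(\bar x^k,\bar y^k)$ that does not depend on the $f_i$. Since $r_i^k=\eta/\eta'$, equations (4), (12) and (13) give

$$r_i^kH_i^k\big(\tilde x_i-X_i(\check u^{k-1})\big)+\tilde y_i-Y_i(\check u^{k-1})=0.\tag{16}$$

Thus momentum lets a call with matrix $H$ act like a call with matrix $rH$. Condition (7) says how far $r$ may move from $1$.

Let $\sigma_k=\sum_iS_i^k\big(g_i(\bar x_i^k)+g_i^*(\bar y_i^k)\big)$, where terms with $S_i^k=0$ are omitted.

**Lemma 3.1** *At every step,* $\sigma_k\le\sigma_{k-1}+\sum_i\delta_i^k\langle\tilde x_i,\tilde y_i\rangle$.

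*Proof* Consider one block with $\delta>0$. Drop the indices and mark updated quantities by $+$. If $S=0$, then (7) forces $r=1$, and the claim for this block is the identity $g(x)+g^*(y)=\langle x,y\rangle$.

Let $S>0$ and $r\le1$. Then $\tilde y=y$ and $\bar x^+=\bar x+\frac\delta{rS^+}(x-\bar x)$, which is a convex combination by (7). Convexity and $y\in\partial g(x)$ give

$$\begin{aligned}S^+g(\bar x^+)&\le Sg(\bar x)+\delta g(x)+\delta(1/r-1)\big(g(x)-g(\bar x)\big)\\&\le Sg(\bar x)+\delta g(x)+\delta\langle\tilde x-x,y\rangle.\end{aligned}$$

Add $S^+g^*(\bar y^+)\le Sg^*(\bar y)+\delta g^*(y)$ and use $g(x)+g^*(y)=\langle x,y\rangle$. For $r>1$, exchange the roles of $(g,x)$ and $(g^*,y)$. Summing over the blocks proves the lemma. □

**Lemma 3.2** *Let $\Phi_k(u)$ be the expression (14) minus $\sigma_k$. Then $\Phi_k\ge0$, and $\Phi_k$ has a minimizer, for $0\le k\le N$.*

*Proof* A nonnegative quadratic function attains its minimum, so it suffices to prove the inequality. We have $\Phi_0=C_0\ge0$. If $\Phi_{k-1}\ge0$, then expansion at its minimizer gives

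$$\Phi_{k-1}(u)\ge C_{S^{k-1}}(u-\check u^{k-1}).$$

By (6), (13) and Lemma 3.1,

$$\Phi_k(u)\ge\Phi_{k-1}(u)-\sum_i\delta_i^k\langle\tilde x_i-X_i(u),\tilde y_i-Y_i(u)\rangle.$$

Apply $4r\langle x,y\rangle\le\|rHx+y\|_{H^{-1}}^2$ to each term and use (16). The sum is then at most the left side of (8) evaluated at $u-\check u^{k-1}$. Hence $\Phi_k(u)\ge0$. □

**Theorem 3.1** *Under Assumption 3.1, for every $d$ and all allowed functions $f_i$, the output of Algorithm 3.1 satisfies*

$$F(\hat x)-F(\xi)+\langle\zeta,A\hat x\rangle\le a\|\xi\|^2+a'\|\zeta\|^2$$

*for all $\zeta$ and all $\xi\in\operatorname{dom}F$ with $A\xi=0$. In particular, if $V_N<\infty$, optimal parameters give $\operatorname{Gap}(\hat x)\le V_N$.*

*Proof* Drop the index $N$. Write $T=I-S$, $\check u=(\check\xi,\check w,\check\zeta,\check v)$ and $\check Y=Y(\check u)$. By (15), stationarity of $\Phi$ in $\zeta$ and $v$ means that $2a'\check\zeta=A\hat x$ and $\check v=M\hat x$. With $D=a'\|\check\zeta\|^2+\frac12\|\check v\|^2$, it follows that

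$$\langle\hat x,\check Y\rangle=-2D,\qquad\tfrac12\|M\hat x\|^2+\langle\zeta,A\hat x\rangle-a'\|\zeta\|^2\le D.\tag{17}$$

For $A\xi=0$ and $X=\xi-\Gamma^{1/2}w$, define

$$\Theta(\xi,w,z)=a\|\xi\|^2+B_+(\xi,w,z)+\langle X,Tz\rangle+\langle S\bar x-\hat x,z\rangle+\langle X,S\bar y\rangle-\sigma.$$

This function is convex by (9). At $(\check\xi,\check w,\check Y)$ it is stationary in $(\xi,w)$ because $\Phi$ is, and it is stationary in $z$ by (15). Therefore

$$\Theta(\xi,w,z)\ge\Theta(\check\xi,\check w,\check Y)=\Phi(\check u)-D-\langle\hat x,\check Y\rangle\ge D.$$

Given $\xi\in\operatorname{dom}F$ with $A\xi=0$, choose $w$ attaining the minima in (3). Split $g_i(X_i)+g_i^*(z_i)$ with weights $S_i$ and $T_i$. The Fenchel–Young inequality gives

$$\sum_i\big(g_i(X_i)+g_i^*(z_i)\big)\ge\langle X,S\bar y\rangle+\langle S\bar x,z\rangle-\sigma+\langle X,Tz\rangle.$$

Consequently

$$\langle z,\hat x\rangle-\sum_ig_i^*(z_i)-\tfrac12\|z\|_\Gamma^2-F(\xi)-a\|\xi\|^2\le-\Theta(\xi,w,z)\le-D.$$

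Take the supremum over $z$ using (3), and add the inequality in (17). □

## 4 A matching lower bound

We now turn the Lagrange multipliers of (10) into a rule for answering the calls of an arbitrary method.

**Lemma 4.1** *Let $t<V_N$. There exist*

- *matrices $u^k=(\xi^k,w^k,\zeta^k,v^k)$, $1\le k\le N$, each with at most $2n+m+l$ columns, all lying in $U$;*
- *a matrix $(\xi^+,w^+,z^+)$ with at most $3n$ columns and $A\xi^+=0$;*
- *real numbers $\varepsilon_i^k$, $0\le k\le N$, and numbers $\kappa_i^k,\kappa_i'^k\ge0$ that vanish for $i\notin J_k$,*

*such that, with $X^k=X(u^k)$, $Y^k=Y(u^k)$ and $X^+=\xi^+-\Gamma^{1/2}w^+$,*

$$\varepsilon_i^k=\varepsilon_i^{k-1}+\langle X_i^k,Y_i^k\rangle-\kappa_i^k-\kappa_i'^k,\qquad\varepsilon_i^N+\langle X_i^+,z_i^+\rangle\le0,\tag{18}$$

$$\varepsilon_i^{k-1}+\tfrac12\langle X_i^k,Y_i^k\rangle\le r\Big(\tfrac14\|X_i^k\|_{H_i^k}^2+\kappa_i^k\Big)+\frac1r\Big(\tfrac14\|Y_i^k\|_{(H_i^k)^{-1}}^2+\kappa_i'^k\Big)\quad(i\in J_k,\ r>0),\tag{19}$$

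$$\sum_k\|\xi^k\|^2+\|\xi^+\|^2\le R^2,\qquad\sum_k\|\zeta^k\|^2\le\rho^2,\tag{20}$$

$$\sum_i\varepsilon_i^N-\sum_k\big(B(u^k)+\langle X^k,Y^k\rangle\big)-B_+(\xi^+,w^+,z^+)>t.\tag{21}$$

*Proof* Use the form of (10) in Remark 3.1. The variables are $a,a'\ge0$ and $(\delta_i^k,e_i^k,e_i'^k)\in\mathcal K$ for $i\in J_k$, and $S^k=\sum_{j\le k}\delta^j$.

For $s>0$, relax $e,e'\le S$ to $e,e'\le S+s$. Also add $s$ times the squared norm of the argument to the larger side of (9) and of (11). For small $s$ the relaxed value exceeds $t$. Otherwise, by compactness, a limit point as $s\to0$ would be feasible for (10) with value at most $t$.

The relaxed program satisfies Slater's condition at $\delta=e=e'=0$, $a'=0$ and $a=1/s$. Indeed, $C_0\ge0$, and for $S^N=0$ the left side of (9) is at least $a\|\xi\|^2+\langle\xi,z\rangle$. Hence there are multipliers for which the infimum of the Lagrangian exceeds $t$.

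Factor the positive semidefinite multipliers of (11) and (9) as sums of rank-one matrices. The factors are the columns of $u^k$ and of $(\xi^+,w^+,z^+)$. Let $\kappa_i^k$ and $\kappa_i'^k$ be the multipliers of the bounds on $e_i^k$ and $e_i'^k$, and let $\nu_i\ge0$ be that of $S_i^N\le1$. Put

$$\varepsilon_i^N=-\nu_i-\langle X_i^+,z_i^+\rangle,$$

and define the earlier $\varepsilon_i^k$ by the recursion in (18).

The Lagrangian is affine in the variables. The coefficients of $\delta_i^k$, $e_i^k$ and $e_i'^k$ are, respectively,

$$-\varepsilon_i^{k-1}-\tfrac12\langle X_i^k,Y_i^k\rangle,\qquad\tfrac14\|X_i^k\|_{H_i^k}^2+\kappa_i^k,\qquad\tfrac14\|Y_i^k\|_{(H_i^k)^{-1}}^2+\kappa_i'^k.$$

The Lagrangian is bounded below along the ray through $(1,r,1/r)\in\mathcal K$, which gives (19). The coefficients of $a$ and $a'$ must be nonnegative, which gives (20). The constant term exceeds $t$, and it equals the left side of (21) minus a nonnegative multiple of $s$. □

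The next definition concerns one block.

**Definition 4.1** A *record* is a finite list of quadruples $(x_j,y_j,\varphi_j,\psi_j)$, $1\le j\le q$, such that

$$\langle x_j,y_{j'}\rangle\le\varphi_j+\psi_{j'}\quad\text{for all }j,j',\text{ with equality if }j=j'.$$

A *phantom* for this record is a quadruple $(X,Y,\varphi,\psi)$ such that

$$\langle X,y_j\rangle\le\varphi+\psi_j,\qquad\langle x_j,Y\rangle\le\varphi_j+\psi\qquad(1\le j\le q).$$

Its *defect* is $\langle X,Y\rangle-\varphi-\psi$.

A record consists of values and subgradients of a convex function $g$. A phantom says that each of the statements $g(X)\le\varphi$ and $g^*(Y)\le\psi$ is compatible with the record. When the defect is positive, they cannot both be true.

**Lemma 4.2** *Let $(X,Y,\varphi,\psi)$ be a phantom of defect $\varepsilon$ for a record, and let $H\succ0$ and $c$ be given. Let $\Xi,Z$ lie in an $H$-invariant subspace orthogonal to $c$, $X$, $Y$ and all $x_j,y_j$. Suppose that $\kappa,\kappa'\ge0$ and*

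$$\varepsilon+\tfrac12\langle\Xi,Z\rangle\le r\big(\tfrac14\|\Xi\|_H^2+\kappa\big)+\frac1r\big(\tfrac14\|Z\|_{H^{-1}}^2+\kappa'\big)\quad\text{for all }r>0.$$

*Then the record can be extended by a quadruple with $Hx_{q+1}+y_{q+1}=c$, in such a way that $(X+\Xi,Y+Z,\varphi+\kappa,\psi+\kappa')$ is a phantom for the extended record.*

*Proof* Give the proposed phantom the index $0$, and put $\Delta_{jj'}=\langle x_j,y_{j'}\rangle-\varphi_j-\psi_{j'}$. By orthogonality, for $j,j'\ge1$,

$$\Delta_{jj'}\le0,\qquad\Delta_{0j}\le-\kappa,\qquad\Delta_{j0}\le-\kappa',\qquad\Delta_{00}=\varepsilon+\langle\Xi,Z\rangle-\kappa-\kappa'.$$

With $y=c-Hx$, consider the strongly convex function

$$h(x)=\max_{0\le j\le q}\big(\langle x,y_j\rangle-\psi_j\big)+\max_{0\le j\le q}\big(\langle x_j,y\rangle-\varphi_j\big)-\langle x,y\rangle.$$

It suffices to find $x$ with $h(x)\le0$. We can then take $(x_{q+1},y_{q+1})=(x,y)$, let $\varphi_{q+1}$ be the first maximum, and put $\psi_{q+1}=\langle x,y\rangle-\varphi_{q+1}$, which is at least the second maximum.

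Let $x$ minimize $h$. There are probability vectors $(\pi_j)$ and $(\alpha_j)$, supported on the active indices of the first and the second maximum, such that $y^\circ=\sum_j\pi_jy_j$ and $x^\circ=\sum_j\alpha_jx_j$ satisfy

$$H(x-x^\circ)=y-y^\circ=\tfrac12(c-Hx^\circ-y^\circ).$$

It follows that

$$\begin{aligned}h(x)&=\sum_{j,j'}\alpha_j\pi_{j'}\Delta_{jj'}-\langle x-x^\circ,y-y^\circ\rangle\\&\le\alpha_0\pi_0\big(\varepsilon+\langle\Xi,Z\rangle\big)-\alpha_0\kappa-\pi_0\kappa'-\tfrac14\|\alpha_0H\Xi+\pi_0Z\|_{H^{-1}}^2.\end{aligned}$$

In the last term we kept only the component of $c-Hx^\circ-y^\circ$ in the invariant subspace. Since $\alpha_0\ge\alpha_0^2$ and $\pi_0\ge\pi_0^2$,

$$h(x)\le\alpha_0\pi_0\big(\varepsilon+\tfrac12\langle\Xi,Z\rangle\big)-\alpha_0^2\big(\tfrac14\|\Xi\|_H^2+\kappa\big)-\pi_0^2\big(\tfrac14\|Z\|_{H^{-1}}^2+\kappa'\big).$$

The right side is nonpositive if $\alpha_0\pi_0=0$. Otherwise it is nonpositive by the hypothesis with $r=\alpha_0/\pi_0$. □

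**Theorem 4.1** *Fix $A$, $M$, $\Gamma$, $R$, $\rho$ and a schedule. Let $t<V_N$ and $d\ge(N+1)(4n+m+l)$. For every deterministic method there are allowed functions $f_1,\dots,f_p$ for which $\operatorname{Gap}(\hat x)>t$. Consequently, for every such $d$,*

$$\inf_{\text{methods}}\ \sup_{f_1,\dots,f_p}\operatorname{Gap}(\hat x)=V_N,$$

*and Algorithm 3.1 attains this value whenever it is finite.*

*Proof* Take the objects of Lemma 4.1. For each block $i$ we maintain a record and a phantom. After step $k$, the phantom has defect $\varepsilon_i^k$ and vectors $\sum_{j\le k}X_i^j$ and $\sum_{j\le k}Y_i^j$. Initially the record is empty and the phantom is $(0,0,0,-\varepsilon_i^0)$.

Suppose that the method has chosen the inputs of step $k$. Let $E\subseteq\mathbb R^d$ be the orthogonal complement of the rows of all inputs so far, all earlier answers, and $u^1,\dots,u^{k-1}$. Replace $u^k$ by $u^kO$, where $O$ has orthonormal rows lying in $E$. This changes none of the quantities in Lemma 4.1. The inputs, the answers and $u^k$ use at most $4n+m+l$ dimensions per step, so $O$ exists.

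The matrices with rows in $E$ form a subspace that is invariant under left multiplication. For $i\in J_k$, inequality (19) therefore lets us answer the call by Lemma 4.2, with $\Xi=X_i^k$ and $Z=Y_i^k$. For $i\notin J_k$, we just add $X_i^k$ and $Y_i^k$ to the vectors of the phantom, which remains a phantom by orthogonality. In both cases the new defect is $\varepsilon_i^k$, by (18).

After the method has produced $\hat x$, place $(\xi^+,w^+,z^+)$ in the same way, with rows orthogonal also to those of $\hat x$. Write $u=\sum_ku^k=(\xi,w,\zeta,v)$, and let $(X_i,Y_i,\varphi^{(i)},\psi^{(i)})$ be the final phantoms. Thus $X=X(u)$ and $Y=Y(u)$. Define

$$g_i(x)=\max\Big\{\max_j\big(\langle x,y_j\rangle-\psi_j\big),\ \langle x,Y_i+z_i^+\rangle-\psi^{(i)}\Big\},\tag{22}$$

where $j$ runs over the record of block $i$, and define $f_i$ by (3).

By Definition 4.1 and orthogonality, $g_i(x_j)=\varphi_j$ and $y_j\in\partial g_i(x_j)$. All our answers are thus correct for these functions, and the method outputs $\hat x$ on them.

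At $X_i+X_i^+$, the pieces in (22) that come from the record are at most $\varphi^{(i)}$. The last piece equals $\varphi^{(i)}+\varepsilon_i^N+\langle X_i^+,z_i^+\rangle$, which is at most $\varphi^{(i)}$ by (18). The first formula in (3) gives

$$F(\xi+\xi^+)\le\sum_i\varphi^{(i)}+\tfrac12\big(\|w\|^2+\|w^+\|^2+\|M\xi\|^2+\|M\xi^+\|^2\big).$$

Next, $g_i^*(Y_i+z_i^+)\le\psi^{(i)}$ and $\langle z^+,\hat x\rangle=0$. The second formula in (3) gives

$$\begin{aligned}F(\hat x)+\langle\zeta,A\hat x\rangle&\ge-\sum_i\psi^{(i)}-\tfrac12\big(\|Y\|_\Gamma^2+\|z^+\|_\Gamma^2\big)+\tfrac12\|M\hat x\|^2-\langle v,M\hat x\rangle\\&\ge-\sum_i\psi^{(i)}-\tfrac12\big(\|Y\|_\Gamma^2+\|z^+\|_\Gamma^2+\|v\|^2\big).\end{aligned}$$

Subtract the two estimates and use $-\varphi^{(i)}-\psi^{(i)}=\varepsilon_i^N-\langle X_i,Y_i\rangle$. The $u^k$ have mutually orthogonal row spaces, so the resulting lower bound is the left side of (21). By (20), the pair $(\xi+\xi^+,\zeta)$ is allowed in (5). Hence $\operatorname{Gap}(\hat x)>t$. The remaining assertions follow from Theorem 3.1. □

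In the setting of [1], the comparison pair can be taken to be a true solution.

**Corollary 4.1** *Let $p=1$, $M=0$, $\Gamma=0$ and $0<t<V_N$. The function in Theorem 4.1 can be chosen so that there is a KKT point with $\|x^*\|\le R$, $\|\lambda^*\|\le\rho$ and*

$$F(\hat x)-F(x^*)+\langle\lambda^*,A\hat x\rangle>t.$$

*Proof* Here $\langle X,Y\rangle=0$, so $\varphi^{(1)}+\psi^{(1)}=-\varepsilon^N$. Also $\varepsilon^N>t$ by (21). Choose $0<s<\varepsilon^N-t$ and add the piece $\langle x,Y\rangle+\varphi^{(1)}+s$ to the maximum (22).

At $x_j$ this piece is at most $\varphi_j-\varepsilon^N+s<\varphi_j$, so the answers remain correct. At $x^*=\xi+\xi^+$ it is the only active piece, so $\nabla F(x^*)=-A^\top\zeta$. Take $\lambda^*=\zeta$. Then

$$F(\hat x)+\langle\zeta,A\hat x\rangle-F(x^*)\ge-\psi^{(1)}-\varphi^{(1)}-s>t.\qquad\square$$

**Remark 4.1** Two known constants serve as checks. Let $p=1$, $A=0$ and $M=0$.

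For $\gamma=0$ and $H^k=\tau_kI$, conditions (7) and (8) reduce to $(\delta^k)^2\le4aS^k/\tau_k$. This gives the optimal rate of Güler's method [16–18].

For gradient calls, put $\vartheta^2=1+1/(2a\gamma)$. The conditions become $(\delta^k)^2\le2S^k/\vartheta^2$ and $1-S^N\le1/\vartheta$. Hence

$$V_N=\frac{R^2}{2\gamma(\vartheta^2-1)},\qquad\text{where }\ \vartheta^2-\vartheta=2t_N^2,\quad t_1=1,\quad t_k^2-t_k=t_{k-1}^2,$$

and positive roots are taken. This is the constant of [17]. It is slightly larger than that of [12, 13], because (5) compares $\hat x$ with a whole ball and not only with a minimizer.

## 5 Applications

In this section $\Gamma=0$, so the variable $w$ can be dropped. In each problem, every block of $\xi\in\ker A$ can be nonzero. Thus (9) is equivalent to $S^N=(1,\dots,1)$, and the output is $\hat x=\bar x^N$. By Theorem 4.1, each statement about $V_N$ describes the best dimension-free gap of deterministic methods.

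**Problem 5.1** (One-block PALM) Let $p=1$, $A\ne0$ and $\ker A\ne\{0\}$. The calls are the subproblems (2), with $H^k=M^\top M+\beta_kA^\top A+G_k\succ0$. When $M=0$, the schedule matters only through the positive numbers

$$\tau_k=\max\{\|\xi\|_{G_k}^2\mid A\xi=0,\ \|\xi\|=1\},\qquad\hat\beta_k=\|A(H^k)^{-1}A^\top\|^{-1}.$$

**Theorem 5.1** *In Problem 5.1, let $M=0$. For $\omega>0$, put $s_0=0$ and let $s_k$ be the largest number with*

$$(s_k-s_{k-1})^2\le\min\big\{s_k/\tau_k,\ \omega^2\hat\beta_ks_k,\ \omega^2\hat\beta_k/\tau_k\big\}.\tag{23}$$

*Then*

$$V_N=\inf_{\omega>0}\frac{R^2+\omega^2\rho^2}{4s_N}\ \ge\ \frac{R\rho}{2\sum_{k=1}^N\sqrt{\hat\beta_k/\tau_k}}.\tag{24}$$

*If $\tau_k=\tau$, $\hat\beta_k=\hat\beta$ and $N\ge2$, then*

$$0\le V_N-\frac{R\rho\sqrt{\tau/\hat\beta}}{2N}\le\frac{\max\{\tau R^2,\rho^2/\hat\beta\}}{N^2}.$$

*Proof* Since $\langle X(u),Y(u)\rangle=0$, condition (8) splits into $\delta r\tau_k\le4a$ and $\delta/r\le4a'\hat\beta_k$. In particular $a,a'>0$. Some $r$ satisfies these inequalities and (7) exactly when

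$$\delta^2\le\min\{4aS^k/\tau_k,\ 4a'\hat\beta_kS^k,\ 16aa'\hat\beta_k/\tau_k\}.$$

With $S^k=4as_k$ and $\omega^2=a'/a$ this is (23), and $S^N=1$ means $a=1/(4s_N)$. The largest admissible $s_k$ increases with $s_{k-1}$, which proves the equality in (24). The inequality follows from the third term of (23).

For constant parameters, rescaling $a$ and $a'$ reduces the problem to $\tau=\hat\beta=1$, with radii $\sqrt\tau R$ and $\rho/\sqrt{\hat\beta}$. Call these radii $R$ and $\rho$ again. By symmetry we may assume $R\ge\rho$. Take $\omega=\min\{R/\rho,N/2\}\ge1$.

The increments $\min\{\omega,(k+1)/2\}$ satisfy (23), and their sum is at least $N\omega-\omega^2$. If $\omega=R/\rho$, this gives $V_N\le R\rho/(2(N-\omega))$. If $\omega=N/2$, it gives $V_N\le R^2/N^2+\rho^2/4$. In either case the bound is at most $R\rho/(2N)+R^2/N^2$. □

**Remark 5.1** For $G_k=\tau_kI-\beta_kA^\top A$ we have $\hat\beta_k/\tau_k=\|A\|^{-2}$. Hence $V_N\ge\|A\|R\rho/(2N)$, whatever the penalties and however indefinite $G_k$ may be. By Corollary 4.1, the $\mathcal O(1/N^2)$ estimate in [1, Theorem 3.1] cannot hold under Assumption 3.1 of that paper alone. Its summation step uses that the matrices called $D_k$ there are nonincreasing, and this fails for linearized subproblems.

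The next theorem answers the question of [1].

**Theorem 5.2** *In Problem 5.1, let $\beta_k=\beta$ and $G_k=G$ be independent of $k$ and $N$. If $\ker A\cap\ker M=\{0\}$, then $V_N=\mathcal O(1/N^2)$. Otherwise $V_N\ge c/N$ for some $c>0$.*

*Proof* With $v'=v-(1-S)M\xi$ we have

$$C_S(u)=a\|\xi\|^2+a'\|\zeta\|^2+\tfrac12\|v'\|^2+\tfrac12S(2-S)\|M\xi\|^2.\tag{25}$$

Suppose first that $0\ne\xi\in\ker A\cap\ker M$. Test (8) with this $\xi$ alone, and then with a single $\zeta$ such that $A^\top\zeta\ne0$. Multiplying the two inequalities gives $\delta^k\le K\sqrt{aa'}$ for a constant $K$. Hence $\sqrt{aa'}\ge1/(KN)$, and $V_N\ge2R\rho/(KN)$.

Now let $M$ be injective on $\ker A$, and take $a=a'\le1$ and $r\ge1$. The left side of (8) is at most a constant times

$$\delta r\|\xi\|^2+\frac\delta r\big(\|\zeta\|^2+\|v'\|^2\big).$$

By (25), there is a constant $K\ge1$ such that (8) holds whenever

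$$K\delta r\le\max\{a,S^{k-1}\},\qquad K\delta/r\le a.$$

For $N\ge4K$, choose

$$S^k=k^2/N^2,\qquad r^k=\max\{1,k/(8K)\},\qquad a=16K^2/N^2.$$

Since $\delta^k\le2k/N^2$, the second inequality holds. For $k\le8K$ the first inequality coincides with the second, and (7) is trivial. For $k>8K$ we have $K\delta^kr^k\le k^2/(4N^2)\le S^{k-1}$, which gives both the first inequality and (7). Thus $V_N\le16K^2(R^2+\rho^2)/N^2$. □

**Problem 5.2** (Compressive sensing) In Problem 5.1, let $M=\sqrt\mu I$ and $G_k=\tau_kI-\beta_kA^\top A$, with $\mu,\tau_k>0$. Then $H^k=(\mu+\tau_k)I$. For the model $\|x\|_1+\frac\mu2\|x\|^2$ of [1], whose parameter is our $1/\mu$, each call is a shrinkage.

Let $\Pi$ be the orthogonal projector onto $\ker A$. Step 3 of Algorithm 3.1 has the closed form

$$X(\check u)=\frac{S\,\Pi\big(\mu(1-S)\bar x-\bar y\big)}{2a+\mu S(2-S)},\qquad Y(\check u)=-\frac S{2a'}A^\top A\bar x-\mu\big((1-S)X(\check u)+S\bar x\big).$$

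The sensing matrices used in [1] have orthonormal rows, so $\Pi=I-A^\top A$ and no linear system has to be solved.

**Theorem 5.3** *In Problem 5.2, every schedule satisfies*

$$V_N\ge\frac{\pi^2\|A\|^2\rho^2}{32\mu N^2+8\|A\|^2\rho^2/(\mu R^2)}.$$

*For constant $\beta$ and constant $\tau\ge3\mu$,*

$$V_N=(1+o(1))\frac{\pi^2\|A\|^2\rho^2}{32\mu N^2}\qquad(N\to\infty).$$

The lower bound concerns the class of all convex $f_1$. The upper bound applies in particular to the $\ell_1$-norm.

*Proof* Introduce angles in $[0,\pi/2]$ by

$$a=\frac\mu2\tan^2\phi_0,\qquad a'=\frac{\|A\|^2}{2\mu}\tan^2\vartheta,\qquad\cos\phi_k=(1-S^k)\cos\phi_0.$$

Then $\phi_N=\pi/2$. For a step with $\delta>0$, put

$$s_\pm=\sin\frac{\phi_k\pm\phi_{k-1}}2,\qquad c_\pm=\cos\frac{\phi_k\pm\phi_{k-1}}2,\qquad\chi=\frac{(\mu+\tau_k)\cos\phi_0}\mu,\qquad q=r\chi.$$

Note that $\delta\cos\phi_0=2s_+s_-$.

Condition (8) splits along $\ker A$ and its orthogonal complement. On $\ker A$, in the variables $\sqrt\mu\,\xi/\cos\phi_0$ and $\Pi Y/\sqrt\mu$, it says that

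$$\begin{pmatrix}1-qs_+s_-&c_+c_-\\c_+c_-&1-s_+s_-/q\end{pmatrix}\succeq0.$$

The determinant is $s_+^2+s_-^2-s_+s_-(q+1/q)$. On the complement we use the sharp inequality

$$\|A^\top\zeta+\sqrt\mu\,v\|^2\le\frac{2\mu}{\sin^2\vartheta}\Big(a'\|\zeta\|^2+\frac12\|v\|^2\Big).$$

Thus (8) is equivalent to

$$\frac{s_-}{s_+}\le q\le\frac{s_+}{s_-},\qquad q\ge\frac{s_+s_-}{\sin^2\vartheta}.\tag{26}$$

These inequalities force $s_-\le\sin\vartheta$, and so $\phi_0+2N\vartheta\ge\pi/2$. Since $\tan\phi\ge\phi$, the Cauchy–Schwarz inequality gives

$$aR^2+a'\rho^2\ge\frac{\mu R^2}2\phi_0^2+\frac{\|A\|^2\rho^2}{2\mu}\vartheta^2\ge\frac{\pi^2/4}{2/(\mu R^2)+8\mu N^2/(\|A\|^2\rho^2)}.$$

This is the lower bound.

For the upper bound, let $K=\lceil\sqrt N\rceil$. Let the angles increase geometrically from $\phi_0=N^{-2}$ to $\phi_K=N^{-4/5}$, and then arithmetically to $\phi_N=\pi/2$. Since $\tau\ge3\mu$, we have $\chi\ge4-o(1)$. Take

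$$q=\max\Big\{\chi,\frac{s_+s_-}{\sin^2\vartheta}\Big\},\qquad\theta=\frac\delta{S^k}=\frac{2s_+s_-}{\cos\phi_0-\cos\phi_k}\le1.$$

Then $r\ge1$, and (7) and (26) hold provided that

$$\chi s_-\le s_+,\qquad s_-\le\sin\vartheta,\qquad\theta s_+s_-\le\chi\sin^2\vartheta.\tag{27}$$

The first condition holds for large $N$, because $s_-/s_+\to0$ uniformly in $k$. For $k\le K$ we have

$$s_-^2\le s_+s_-=\mathcal O(N^{-21/10}\log N)=o(N^{-2}).$$

For $k>K$ we have $s_-=(1+o(1))\pi/(4N)$ and

$$s_+^2\le2(1-\cos\phi_k)\le(2+o(1))(\cos\phi_0-\cos\phi_k),$$

so that $\theta s_+s_-\le(4+o(1))s_-^2$. Therefore (27) holds at every step for a suitable $\vartheta=(1+o(1))\pi/(4N)$. Since $a=\mathcal O(N^{-4})$, the upper bound follows. □

**Problem 5.3** (Sequential and parallel splitting) Consider the exchange problem, in which $p\ge2$, $n_i=1$, $A=(1,\dots,1)$ and $M=0$. Each $H_i^k$ is a positive number. We compare two ways of spending $N$ calls.

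Let $V^{\rm seq}$ be the infimum of (10) over all schedules of $N$ steps that call one block per step. When $p$ divides $N$, let $V^{\rm par}$ be the infimum over all schedules of $N/p$ steps that call every block at each step.

**Theorem 5.4** *For $N\ge p$,*

$$\frac{R\rho}N\sqrt{\frac{p(p^2-1)}{12}}\ \le\ V^{\rm seq}\ \le\ \frac{R\rho}{N-p+1}\sqrt{\frac{p(p^2-1)}{12}},$$

*and the upper bound holds already for the cyclic order. If $p$ divides $N$, then $V^{\rm par}=p^{3/2}R\rho/(2N)$.*

*Proof* Here $X_i=\xi_i$, $Y_i=-\zeta$ and

$$C_S=a\|\xi\|^2+a'\zeta^2+\zeta\sum_iS_i\xi_i,\qquad\sum_i\xi_i=0.$$

Let $z^k$ be $S^k$ with its mean subtracted from each entry. Then $C_{S^k}\ge0$ if and only if $\|z^k\|^2\le4aa'$. By (8) and $z^N=0$, this holds for all $k$.

*Sequential lower bound.* Suppose that step $k$ raises $S_i$ by $\delta$, and put $\bar z=(z^{k-1}+z^k)/2$. The parallelogram identity gives $\|\bar z\|^2\le4aa'-\delta^2(p-1)/(4p)$. Therefore

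$$\begin{aligned}\sum_j(z_j^k)^3-\sum_j(z_j^{k-1})^3&=3\delta\Big(\bar z_i^2-\frac{\|\bar z\|^2}p\Big)+\frac{(p-1)(p-2)}{4p^2}\delta^3\\&\ge-\frac{12aa'}p\delta+\frac{p^2-1}{4p^2}\delta^3.\end{aligned}$$

Sum over $k$. We have $z^0=z^N=0$, $\sum\delta=p$ and $\sum\delta^3\ge p^3/N^2$. Hence $4aa'\ge p(p^2-1)/(12N^2)$. The lower bound follows from $aR^2+a'\rho^2\ge2R\rho\sqrt{aa'}$.

*Sequential upper bound.* Use the cyclic order, and raise the entry called at step $k$ to $\min\{1,k/(N-p+1)\}$. The entries of $S^k$ are then $p$ consecutive multiples of $1/(N-p+1)$, truncated to $[0,1]$. Truncation does not increase their variance, so

$$\|z^k\|^2\le\frac{p(p^2-1)}{12(N-p+1)^2}.$$

Choose $aR^2=a'\rho^2$ with $4aa'$ slightly above this bound. Then every $C_{S^k}$ is positive definite in $(\xi,\zeta)$.

It remains to choose the number $h=H_i^k$ for each step, with $r=1$. Minimize $\frac12(C_{S^{k-1}}+C_{S^k})$ with $(X_i,Y_i)$ fixed, and write the result as $c_1X_i^2+2c_2X_iY_i+c_3Y_i^2$. This form remains positive definite when $\pm\frac\delta2X_iY_i$ is added, so $\sqrt{c_1c_3}>|c_2|+\delta/4$. For $h=\sqrt{c_1/c_3}$ it therefore dominates $\frac\delta4(hX_i^2+Y_i^2/h)$, which is (8).

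*Parallel schedules.* In the variables $(\delta,eH,e'/H)\in\mathcal K$, condition (11) is convex and invariant under permutations of the blocks. After averaging over all permutations, every block has the same triple at each step, and the cross terms vanish. Then (11) gives $\delta^2\le16aa'/p$.

Summing over the $N/p$ steps gives $2\sqrt{aa'}\ge p^{3/2}/(2N)$, which is the required lower bound. It is attained with $\delta=p/N$, $r=1$, $H=\sqrt p\,\rho/R$, $a=\delta H/4$ and $a'=p\delta/(4H)$. □

## 6 Conclusions

For every prescribed schedule of proximal subproblems and gradient evaluations, the semidefinite program (10) gives the exact dimension-free minimax value of the restricted Lagrangian gap over deterministic methods. Its primal solution supplies the coefficients of an optimal method, and its multipliers supply the hard instances. For one-block PALM, this identifies when a proximal term, a constant penalty and the rate $\mathcal O(1/N^2)$ are compatible. They are compatible for the strongly convex compressive sensing model, where constant parameters with $\tau\ge3\mu$ attain the optimal leading constant of the class.

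The analysis fixes the schedule and the number of steps in advance, assumes exact subproblem solutions, and does not count linear algebra with the known matrices. The lower bound needs a dimension proportional to $N$. It remains to find the exact values for randomized methods and for methods that choose the next block or proximal matrix from the answers received.
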